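\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb X}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\sd}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cI}{\mathcal I}
\newcommand{\fG}{\mathfrak G}
\newcommand{\fp}{\mathfrak p}
\DeclareMathOperator{\Newt}{Newt}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{\large\bf IDENTIFICATION OF FREQUENCY DOMAIN CAUSAL EFFECTS IN SPACE-TIME PROCESSES WITH ARBITRARILY MANY HIDDEN CONFOUNDERS}
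\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
When some components of a Gaussian structural vector autoregressive (SVAR) process are hidden, the causal effects between the others are in general not identifiable. We show that one spatial dimension removes this obstruction. For translation invariant SVAR fields that satisfy explicit generic conditions, the spectral density of two or more observed fields determines the whole system, including the number of hidden fields, up to a constant change of coordinates. It follows that all total and controlled effects between observed fields are generically identifiable without knowledge of the process graph, without instruments and without non-Gaussian noise. The hidden fields may be arbitrarily many and may be in feedback with the observed ones. We require only that each hidden field confounds some observed pair and that no feedback loop contains a contemporaneous link. The result extends to dynamics on finite networks. For models without contemporaneous links, we also construct an asymptotically normal effect estimator that is optimal among differentiable functions of the autocovariances it uses.
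\end{abstract}

\section{Introduction}

The process graph of an SVAR process has one vertex for each component process, and its paths carry rational functions that quantify causal effects frequency by frequency. Reiter, Wahl, Hegerl and Runge \cite{RWHR} derived the asymptotic distribution of least squares estimators of these functions, proved their efficiency, and used them to study the solar influence on the North Atlantic Oscillation. Their theory assumes that all relevant processes are observed. They propose two separate directions for further work: hidden processes, and data with spatial structure. We show that the second provides a solution to the first.

For time series, hidden processes are a real obstruction. Networks with noise on hidden states are in general not identifiable \cite{HYG}, and positive results restrict the hidden part. Geiger et al.\ \cite{Geiger} treat first order processes with no more hidden than observed components. They identify effects from non-Gaussian noise, or up to finitely many possibilities from covariances if no observed process drives a hidden one. The half-trek criterion for spectral densities \cite{RWGR} needs a known acyclic graph whose hidden vertices have no parents. The criteria of Hochsprung, Runge and Gerhardus \cite{HRG} need a known, suitable lag structure and exclude links from observed to hidden processes.

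Spatial structure has been used for identification in other settings. These include static treatment models with a spatially correlated confounder \cite{TLL}, homogeneous chains of systems with measured inputs \cite{YVH}, and linear reaction-diffusion systems seen in a single snapshot \cite{Schlicke}. We know of no result that recovers causal effects from the second order statistics of a finite order autoregression when the graph is unknown and an unbounded number of hidden components interact with the observed ones in both directions.

A count suggests why space could allow this. A system of $N$ processes has of order $N^2$ coefficients. At a fixed lag order, the spectral density of two of them is a rational function of one variable with only of order $N$ coefficients. With a wavenumber as second variable it has of order $N^2$ coefficients, and its poles are curves instead of points. We prove that this information suffices. Two classical ideas lie behind the proof. Polynomial factorisation is more rigid in several variables than in one, as is well known in phase retrieval \cite{Hayes}. And a matrix of forms can be recovered from its cokernel, as in the theory of determinantal hypersurfaces \cite{Beauville}.

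Section \ref{sec:prelim} introduces SVAR fields. In Section \ref{sec:ident} we state the two identification theorems. The first recovers the system up to a constant change of coordinates, and the second recovers the causal effects on an unknown process graph. Section \ref{sec:est} treats estimation. The longer proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Graphical modelling}
Let $V=O\cup L$ be a set of $N$ fields, of which those in $O$ are observed and those in $L$ are hidden. We assume $|O|\geq2$. Each field is indexed by the points $\xi=(t,s)$ of $\Z\times\Z^d=\Z^n$, where $d\geq1$ unless stated otherwise.

A \emph{structure} is a triple $\fG=(G,G_0,\Lambda)$. The \emph{process graph} $G$ is a directed graph on $V$, possibly with cycles. The \emph{contemporaneous graph} $G_0$ is an acyclic subgraph of $G$. The set of \emph{space-time lags} $\Lambda\subset\Z_{\geq1}\times\Z^d$ is finite and spans $\R^n$. The smallest example is $\Lambda=\{(1,0),(1,1)\}$, in which a site is driven by the previous state of itself and of one neighbour.

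\begin{assumption}\label{as:paths}
From each hidden vertex there are two directed paths to $O$ that share only their starting point.
\end{assumption}

\begin{assumption}\label{as:cycles}
No link of $G_0$ lies on a directed cycle of $G$.
\end{assumption}

A structure satisfying both is called \emph{admissible}. Assumption \ref{as:paths} says that every hidden field is a confounder. Assumption \ref{as:cycles} holds if all links are lagged, and also if $G$ is acyclic. Without a condition of this kind, even fully observed SVAR processes are not identifiable.

\begin{example}\label{ex:graphs}
Assumption \ref{as:paths} holds for the complete graph, whatever the size of $L$. It holds whenever every hidden vertex has two observed children, and so for every mixed graph once its bidirected edges are replaced by hidden parents.

For vector valued fields it is no restriction. Suppose every vertex of an arbitrary process graph carries at least two components, and every link joins all components of its endpoints. Hidden vertices that are not ancestors of $O$ can be deleted. For any other hidden vertex, a shortest path to $O$ lifts to two disjoint paths from each of its components.
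\end{example}

\subsection{Structural vector autoregressive fields}
An \emph{SVAR field} for $\fG$ satisfies
\[
\X_v(\xi)=\sum_{u\in V}\ \sum_{\alpha\in\Lambda\cup\{0\}}\phi_{u,v}(\alpha)\,\X_u(\xi-\alpha)+\eta_v(\xi),
\]
where the $\eta_v(\xi)$ are independent centred Gaussians with variances $\omega_v>0$. For $\alpha\in\Lambda$, the real coefficient $\phi_{u,v}(\alpha)$ is free if $u=v$ or $u\to v$ on $G$. The coefficient $\phi_{u,v}(0)$ is free if $u\to v$ on $G_0$. All other coefficients vanish.

Write $\zeta=(z,w)$ for the frequency and wavenumber variables, and put
\[
\varphi_{u,v}(\zeta)=\sum_\alpha\phi_{u,v}(\alpha)\zeta^\alpha,\qquad
A(\zeta)=\sum_\alpha A_\alpha\zeta^\alpha=I-[\varphi_{u,v}(\zeta)]_{v,u},\qquad
\Omega=\diag(\omega_v).
\]
The determinant $\delta=\det A$ is a polynomial in $z$ with $\delta(0,w)=\det A_0=1$. We always assume \emph{stability}, that is, $\delta\neq0$ for $|z|\leq1$ and $|w_1|=\dots=|w_d|=1$. We call $\theta=(A,\Omega)$ a \emph{model}. The models for $\fG$ form a non-empty open subset $\Theta(\fG)$ of a Euclidean space.

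Let $C:\R^V\to\R^O$ be the coordinate projection. For a matrix $f$ of rational functions, put $\bar f(\zeta)=f(\zeta^{-1})$ and $f^*=\bar f^\top$. With $F=C\adj A$, the spectral density of the observed fields is
\begin{equation}\label{eq:spec}
\sd=CA^{-1}\Omega(A^{-1})^*C^\top=\frac{P}{\delta\bar\delta},\qquad P=F\Omega F^*.
\end{equation}
We will often use the identity $FA=\delta C$.

\subsection{Causal effects in the frequency domain}
As for time series \cite{RWHR}, the \emph{link function} of $u\to v$ is $h_{u,v}=\varphi_{u,v}/(1-\varphi_{v,v})$. Define the \emph{response matrix} $\Psi=CA^{-1}C^\top$. If the fields in $K\subset O$ are set by intervention, a field $v\in O\setminus K$ responds with the transfer function
\begin{equation}\label{eq:effect}
-\big[(A_{K^c,K^c})^{-1}A_{K^c,K}\big]_{v,\bullet}=\Psi_{v,K}(\Psi_{K,K})^{-1},
\end{equation}
where $K^c=V\setminus K$ and the equality is block inversion. For $K=\{u\}$ this is the total effect of $u$ on $v$. Larger sets give the controlled effects, and $K=O\setminus\{v\}$ gives the effects that no observed field mediates. So $\Psi$ determines all these effects. Together with $\sd$ it also determines the associated spectral contributions.

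\section{Identification of causal effects in the frequency domain}\label{sec:ident}

\subsection{The obstruction for time series}
We first record what happens without space. The argument uses the classical non-uniqueness of stochastic realisations \cite{Anderson}.

\begin{proposition}\label{prop:time}
Let $d=0$, $A=I-z\Phi$ and $|L|\geq2|O|$. For almost every stable $\Phi\in\R^{V\times V}$ and every $\Omega$, each matrix close to $\Phi_{O,O}$ is the observed block of a model of the same form and size with the same observed spectral density.
\end{proposition}

\begin{proof}
Let $Q$ be symmetric with $CQ=0$. Since
\[
Q-\Phi Q\Phi^\top=AQ+QA^*-AQA^*,
\]
replacing $\Omega$ by $\tilde\Omega=\Omega+Q-\Phi Q\Phi^\top$ leaves \eqref{eq:spec} unchanged. Generically the rows of $M_1=\Phi_{O,L}$ and $M_2=\Phi_{O,L}\Phi_{L,L}$ are jointly linearly independent. Given a small matrix $H$, we can therefore choose a small $Q$ with $M_1Q_{L,L}M_1^\top=0$ and $M_2Q_{L,L}M_1^\top=-H\Omega_{O,O}$.

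Then $\tilde\Omega$ is positive definite and $\tilde\Omega_{O,O}=\Omega_{O,O}$. Hence $\tilde\Omega=U\Omega'U^\top$ with $\Omega'$ diagonal, $CU=C$ and $U_{L,O}=\tilde\Omega_{L,O}\Omega_{O,O}^{-1}$. The model $(U^{-1}\Phi U,\Omega')$ has spectral density $\sd$ and observed block $\Phi_{O,O}+M_1U_{L,O}=\Phi_{O,O}+H$.
\end{proof}

\subsection{Recovering a regular model}
The \emph{lag polytope} of a model is $\Delta=\conv\{\alpha:A_\alpha\neq0\}$. It has $0$ as a vertex. Let $B=A_{V,L}$ consist of the hidden columns of $A$. For a face $\Gamma$ of $\Delta$, including $\Delta$ itself, let $B_\Gamma$ be the sum of the terms of $B$ with exponent in $\Gamma$.

\begin{definition}
A model is \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\Delta$ has dimension $n$, and $A_\alpha$ is invertible for every vertex $\alpha$ of $\Delta$.
\item[(R2)] The Laurent polynomial $\delta$ has no repeated irreducible factor, and none of its irreducible factors divides all entries of $P$.
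\item[(R3)] For every face $\Gamma$, the set of $\zeta\in(\C^\times)^n$ at which $B_\Gamma(\zeta)$ is not injective is empty or has codimension at least three.
\end{enumerate}
\end{definition}

Condition (R2) plays the role of faithfulness: no mode of the system cancels from $\sd$. For $d=1$ and $\Gamma=\Delta$, condition (R3) says that no complex plane wave solves the noise-free equations while leaving the observed fields at rest. The other faces impose the same requirement at infinity.

\begin{example}
Let $\Lambda=\{(1,0),(1,1)\}$, and consider the lagged links $u\to v$, $l\to u$ and $l\to v$ with $l$ hidden. The entries of $B$ are three affine functions of $(z,zw)$, and (R3) asks that they have no common zero in the projective plane. This holds exactly when $\varphi_{l,u}$ and $\varphi_{l,v}$ are linearly independent, so the confounder must have different spatial footprints on its two children. Along the line $\varphi_{u,u}=1$, the columns of $P$ are proportional to $(1,h_{u,v})^\top$. Thus the poles of $\sd$ display the unconfounded effect on a whole curve.
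\end{example}

In the next statements, primes mark the objects attached to a second model with the same observed fields.

\begin{theorem}\label{thm:rigid}
Let $\theta$ be regular and let $\theta'$ satisfy $\sd'=\sd$. Suppose that either
\begin{enumerate}
\item[(i)] $N'\leq N$ and $\Delta'\subset\Delta$, or
\item[(ii)] $\theta'$ is regular, with any number of hidden fields and any lags.
\end{enumerate}
Then $N'=N$, and there are constant invertible real matrices $U,W$ such that
\begin{equation}\label{eq:equiv}
AU=WA',\qquad \Omega=W\Omega'W^\top,\qquad CU=C.
\end{equation}
\end{theorem}

Relation \eqref{eq:equiv} describes a change of variables $\X=U\X'$, $\eta=W\eta'$ that fixes the observed fields and involves no filtering in time or space. Models related in this way always have the same $\sd$. Some condition like (i) or (ii) is needed, since invisible hidden fields can be added to any model.

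\begin{corollary}\label{cor:lagged}
If, in Theorem \ref{thm:rigid}, neither model has contemporaneous links, then $U=W=\diag(I,U_{L,L})$. In particular $\Psi'=\Psi$ and $A'_{O,O}=A_{O,O}$.
\end{corollary}

\begin{proof}
The constant terms in \eqref{eq:equiv} give $W=U$, so $CW=C$. Hence $\Omega C^\top=W\Omega'C^\top$, that is, $\omega_ve_v=\omega'_vWe_v$ for $v\in O$. The $v$-th coordinate gives $\omega_v=\omega'_v$, and so $We_v=e_v$.
\end{proof}

\begin{remark}
The proof of Theorem \ref{thm:rigid} is constructive. Suppose $N$ is known and there are no contemporaneous links. The least common denominator of $\sd$ is $\delta\bar\delta$. Its stable factor gives $\delta$, hence $\Delta$ and $P$. The rest is linear algebra.

Let the columns of $\tilde F$ be a basis of the vectors $f$ with exponents in $(N-1)\Delta$ such that $\delta$ divides $f\wedge\sigma$ for every column $\sigma$ of $P$. Solve $\tilde F\tilde\Omega\tilde F^*=P$ for the constant matrix $\tilde\Omega$. By Lemmas \ref{lem:columns} and \ref{lem:noise}, with $\tilde F_0$ the constant term of $\tilde F$,
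\[
\Psi=\delta^{-1}\tilde F\tilde\Omega\tilde F_0^\top\big(\tilde F_0\tilde\Omega\tilde F_0^\top\big)^{-1}.
\]
\end{remark}

\subsection{Generic identification on process graphs}
The models for a sparse graph form a null set among all models, so genericity has to be proved graph by graph. Let $\cI(G)$ be the algebra of real matrices whose $(v,u)$ entry vanishes unless $u=v$ or $u$ is an ancestor of $v$. Let $\Theta^\circ(\fG)$ consist of the regular models in $\Theta(\fG)$ with $\Delta=\conv(\Lambda\cup\{0\})$ for which
\begin{equation}\label{eq:algebra}
\text{the matrices }A_0^{-1}A_\alpha,\ \alpha\in\Lambda\cup\{0\},\text{ generate }\cI(G).
\end{equation}

\begin{proposition}\label{prop:generic}
Under Assumption \ref{as:paths}, the set $\Theta(\fG)\setminus\Theta^\circ(\fG)$ lies in the zero set of a non-zero polynomial. In particular, it has Lebesgue measure zero.
\end{proposition}

We can now state the main result on causal effects.

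\begin{theorem}\label{thm:effects}
Let $\fG$ be admissible and $\theta\in\Theta^\circ(\fG)$. Let $\theta'$ be any model in $\Theta(\fG)$, or any model in $\Theta^\circ(\fG')$ for any admissible structure $\fG'$ with the same observed fields. If $\sd'=\sd$, then the two models have the same number of hidden fields and
\[
\Psi'=\Psi .
\]
So they agree on all effects \eqref{eq:effect}, at every frequency and wavenumber. If neither has a contemporaneous link from an observed to a hidden field, then also $A'_{O,O}=A_{O,O}$, so they agree on all coefficients and link functions between observed fields.
\end{theorem}

For the complete graph, adding the single lag $(1,1)$ thus turns the failure in Proposition \ref{prop:time} into global identification, for any number of hidden fields. For acyclic graphs, the theorem allows contemporaneous confounding and needs no known causal order.

\begin{remark}\label{rem:noise}
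If there are no contemporaneous links and no links from $O$ to $L$, the noise need not be white. It may be correlated across fields, sites and times with any finite range, so that $\Omega$ is a matrix of Laurent polynomials. Regularity and \eqref{eq:algebra} remain generic under Assumption \ref{as:paths}. Two such models that satisfy these conditions and have the same $\Delta$ and $\sd$ have the same $\Psi$. See Appendix \ref{app:variants}.
\end{remark}

\subsection{Finite networks}
The lattice can be replaced by a finite irregular domain. Let $M$ be a known real symmetric matrix, such as the adjacency matrix or Laplacian of a network. Consider the stable finite dimensional process
\[
\X_v(t)=\sum_{u\in V}\ \sum_{(k,j)\in\Lambda\cup\{0\}}\phi_{u,v}(k,j)\,M^j\X_u(t-k)+\eta_v(t),
\]
where $\Lambda\subset\Z_{\geq1}\times\{0,\dots,r\}$ and the $\eta_v(t)\sim\mathcal N(0,\omega_vI)$ are independent. All definitions carry over with $d=1$ and $\bar f(z,w)=f(z^{-1},w)$.

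\begin{corollary}\label{cor:network}
Suppose $M$ has at least $4rN_{\max}$ distinct eigenvalues. Then Theorems \ref{thm:rigid} and \ref{thm:effects} and Proposition \ref{prop:generic} hold for such processes with at most $N_{\max}$ fields, with $\sd'=\sd$ replaced by equality of the laws of the observed processes.
\end{corollary}

\section{Asymptotic distribution and efficiency}\label{sec:est}

We now extend the asymptotic theory of \cite{RWHR} to hidden fields, for lattice models without contemporaneous links. Fix $N$ and $\Lambda$, and put $\Delta=\conv(\Lambda\cup\{0\})$. Let $\Theta_N$ be the set of these models on the complete graph, with the hidden fields scaled to have unit noise variance. It contains the models of all sparser graphs, so the graph need not be known. The orthogonal group of $\R^L$ acts on $\Theta_N$ by rotating the hidden fields.

Let $\gamma(\theta)$ list the distinct observed autocovariances with lags in $2N(\Delta-\Delta)$. Suppose the observed fields are recorded at $T$ times on a fixed finite set of sites, large enough for all these lags to occur. The sample autocovariances satisfy $\sqrt T(\hat\gamma-\gamma)\to_d\mathcal N(0,\Upsilon)$ \cite{Hannan}. For a consistent estimator $\hat\Upsilon$ and a compact set $\mathcal K\subset\Theta_N$, let $\hat\theta$ minimise
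\[
(\hat\gamma-\gamma(\theta))^\top\hat\Upsilon^{-1}(\hat\gamma-\gamma(\theta))
\]
over $\mathcal K$. Let $\tau$ be a rotation invariant vector valued function that is smooth near the true parameter. Examples are the real and imaginary parts of link functions between observed fields, effects \eqref{eq:effect} and spectral contributions, away from their poles.

\begin{theorem}\label{thm:est}
Let the true parameter $\theta_0$ be regular with lag polytope $\Delta$ and interior to $\mathcal K$. Put $J=\nabla\gamma(\theta_0)$. Then
\[
\sqrt T\big(\tau(\hat\theta)-\tau(\theta_0)\big)\to_d
\mathcal N\big(0,\ \nabla\tau\,(J^\top\Upsilon^{-1}J)^{+}\,\nabla\tau^\top\big),
\]
where $+$ denotes the Moore--Penrose inverse. This covariance is minimal in the positive semi-definite order among all estimators that are differentiable functions of $\hat\gamma$ and consistent near $\theta_0$. It is non-singular whenever $\nabla\tau(\theta_0)$ has full row rank.
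\end{theorem}

The comparison class is the one used in \cite{GP,RWHR}. Under the rank condition, Wald tests and confidence regions can be formed as in \cite{RWHR}. The passage from identification to the limit law follows the usual argument for overparameterised models \cite{Shapiro}. What has to be shown here is that finitely many autocovariances identify every regular model up to rotation, both globally and to first order.

\section{Discussion}

For space-time processes, causal sufficiency can be exchanged for homogeneous local dynamics. This has a practical consequence. Reducing a gridded field to an index, as is common in climate science, may discard exactly the information that separates causation from confounding.

The results have limits. They rest on spatial homogeneity and on interactions of finite range. The generic statements give all links the same lags, and the noise is spatially white except in Remark \ref{rem:noise}. We do not know whether Assumption \ref{as:paths} can be dropped for scalar fields, where it excludes, for instance, a hidden mediator with a single child. Finally, Theorem \ref{thm:est} is asymptotic and its criterion is not convex. We give no bound on how the variance grows with the number of hidden fields, and such a bound would be needed to judge how many confounders a record of given length can resolve.

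\appendix
\section{Technical preliminaries}

\subsection{Laurent polynomials}
The ring $\cR=\C[\zeta_1^{\pm1},\dots,\zeta_n^{\pm1}]$ has unique factorisation. For an irreducible $p\in\cR$, let $\cR_p$ be the ring of fractions with denominator prime to $p$. Ranks and column spaces \emph{modulo $p$} are taken over the field $\cR_p/p\cR_p$.

The Newton polytope $\Newt(f)$ of a scalar or vector $f$ is the convex hull of its exponents. For scalars, $\Newt(fg)=\Newt(f)+\Newt(g)$. If non-empty polytopes satisfy $\Delta_1+\Delta_2\subset\Delta_1$, then $\Delta_2=\{0\}$. We write $\cP_k$ for the space of Laurent polynomials with exponents in $k\Delta$, so the entries of $F$ lie in $\cP_{N-1}$. For a vertex $\alpha$ of $\Delta$, the coefficient of $\zeta^{N\alpha}$ in $\delta$ is $\det A_\alpha$. So (R1) implies
\begin{equation}\label{eq:newt}
\Newt(\delta)=N\Delta .
\end{equation}

\begin{lemma}\label{lem:coprime}
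Let $\delta,\delta'$ be the determinants of two models. Every irreducible factor $p$ of $\delta$ can be normalised to be a polynomial of positive degree in $z$ with $p(0,w)=1$. It does not divide $\bar\delta'$.
\end{lemma}

\begin{proof}
Factor $\delta$ in $\C[w^{\pm1}][z]$. Since $\delta(0,w)=1$, each factor is a unit at $z=0$, which gives the first claim. Choose $w$ on the unit torus at which the leading coefficient of $p$ does not vanish. Then $p(z_0,w)=0$ for some $z_0$, and $|z_0|>1$ by stability. Stability of the second model gives $\bar\delta'(z_0,w)\neq0$.
\end{proof}

\subsection{The graded ring of a polytope}
For a lattice polytope $\Delta$ of dimension $n$, let $\cT=\bigoplus_{k\geq0}\cP_kx^k$, where $x$ is a new variable. We use three standard facts.
\begin{enumerate}
\item[(F1)] $\cT$ is a finitely generated normal domain of dimension $n+1$. It is Cohen--Macaulay by Hochster's theorem \cite[Section 6.1 and Theorem 6.3.5]{BH}.
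\item[(F2)] The variety of $\cT$ is the disjoint union of one point and of tori $Y_\Gamma$ of dimension $\dim\Gamma+1$, one for each face $\Gamma$. The torus $Y_\Gamma$ is the quotient of $(\C^\times)^{n+1}$ on which $fx^k$ takes the value $f_{k\Gamma}(\zeta)x^k$, where $f_{k\Gamma}$ keeps the terms with exponent in $k\Gamma$. The torus $Y_\Delta$ is open and has coordinate ring $\cR[x^{\pm1}]$. Its complement is the union of the closures of the $Y_\Gamma$ over the facets \cite[Section 3.2]{CLS}.
\item[(F3)] Let $E$ be a finitely generated module over a normal Cohen--Macaulay domain. Suppose $E_\fp$ is free at primes of height at most two and has depth at least two at all other primes. Then $E$ is reflexive \cite[Proposition 1.4.1]{BH}. Hence it is torsion free and is the intersection of its localisations at the primes of height one \cite[VII, \S4.2]{Bourbaki}.
\end{enumerate}

\section{Identification theory}

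\subsection{Three lemmas on regular models}
In this subsection the model is regular.

\begin{lemma}\label{lem:kernel}
The matrix $B$ has a left inverse over every $\cR_p$. If $0\neq b\in\cR^V$ and $Fb=0$, then $b=By$ with $y\in\cR^L$, and $\Newt(b)=\Delta+\Newt(y)$. In particular $\dim\Newt(b)\geq2$, and the columns of $F$ are linearly independent over $\C$.
\end{lemma}

\begin{proof}
By (R3), $B$ does not lose rank along a hypersurface. So for each $p$ some maximal minor is prime to $p$, which gives the left inverse.

If $Fb=0$, then $CA^{-1}b=0$, so $b=By$ for a vector $y$ of rational functions. The left inverses show that the entries of $y$ lie in every $\cR_p$, hence in $\cR$. Order the exponents by a generic linear functional. The leading coefficient of $B$ is injective by (R1), so the leading term of $By$ is the product of the leading terms. Thus $\Newt(b)$ and $\Delta+\Newt(y)$ have the same support function.
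\end{proof}

The next lemma shows that the span of the columns of $F$ is determined by their direction along the poles.

\begin{lemma}\label{lem:columns}
Let $f\in\cP_{N-1}^O$. Suppose that, modulo each irreducible factor $p$ of $\delta$, the vector $f$ lies in the column space of $F$. Then $f=Fc$ for some $c\in\C^V$.
\end{lemma}

\begin{proof}
Define the module $E$ by the exact sequence
\[
0\longrightarrow\cT^L\xrightarrow{\ xB\ }\cT^V\longrightarrow E\longrightarrow0.
\]
By (R3), the set where $xB$ loses rank has codimension at least three in each torus of (F2). The remaining point has codimension $n+1\geq3$. So $E_\fp$ is free if $\fp$ has height at most two. If $\fp$ has height $k\geq3$, then $\cT_\fp$ has depth $k$ by (F1), and the exact sequence shows that $E_\fp$ has depth at least $k-1\geq2$. Thus (F3) applies.

The map $x^{N-1}F:\cT^V\to\cT^O$ annihilates $xB$ and has rank $|O|$, which is also the rank of $E$. Since $E$ is torsion free, this map identifies $E$ with the graded submodule $x^{N-1}F\cT^V$ of $\cT^O$. The identity $FAC^\top=\delta I$ gives
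\begin{equation}\label{eq:contain}
x^N\delta\,\cT^O\subset E.
\end{equation}

We claim that $x^{N-1}f\in E_\fp$ for every prime $\fp$ of height one. If $x^N\delta\notin\fp$, this follows from \eqref{eq:contain}. Suppose $x^N\delta\in\fp$. By \eqref{eq:newt}, $x^N\delta$ does not vanish identically on any $Y_\Gamma$, so the hypersurface defined by $\fp$ meets $Y_\Delta$. Hence $\cT_\fp$ is the localisation of $\cR[x^{\pm1}]$ at an irreducible factor $p$ of $\delta$. By hypothesis $f\in F\cR_p^V+p\cR_p^O$. Since $\delta$ has no repeated factor, $p\cR_p=\delta\cR_p$, and the claim follows from \eqref{eq:contain}.

By (F3), $x^{N-1}f\in E$. The part of $E$ of degree $N-1$ is $x^{N-1}F\C^V$, which proves the lemma.
\end{proof}

The last lemma excludes the perturbations used in Proposition \ref{prop:time}.

\begin{lemma}\label{lem:noise}
If $\Xi$ is a constant matrix and $F\Xi F^*=0$, then $\Xi=0$.
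\end{lemma}

\begin{proof}
Transposing gives $\bar F(F\Xi)^\top=0$. Apply Lemma \ref{lem:kernel} to each column, after substituting $\zeta^{-1}$ for $\zeta$. We obtain $F\Xi=YB^*$ with $Y\in\cR^{O\times L}$, and every exponent $\beta$ of $Y$ satisfies $\beta-\Delta\subset(N-1)\Delta$.

Let $y$ be a column of $Y$ and $\alpha\neq0$ a vertex of $\Delta$. Then $y$ and $\zeta^{-\alpha}y$ both belong to $\cP_{N-1}^O$. Since $B^*$ has a right inverse over every $\cR_p$, both also belong to $F\cR_p^V$. Lemma \ref{lem:columns} gives constant vectors with $y=Fc_0$ and $\zeta^{-\alpha}y=Fc_1$. Hence
\[
F(c_0-\zeta^\alpha c_1)=0.
\]
The exponents of $c_0-\zeta^\alpha c_1$ lie on a segment, so this vector vanishes by Lemma \ref{lem:kernel}. Thus $c_0=0$ and $y=0$. It follows that $F\Xi=0$, and so $\Xi=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rigid}}

\emph{Step 1: the determinants agree.} From $\sd=\sd'$ we get $P\delta'\bar\delta'=P'\delta\bar\delta$. By (R2) and Lemma \ref{lem:coprime}, $\delta$ divides $\delta'$. In case (i),
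\[
N\Delta+\Newt(\delta'/\delta)=\Newt(\delta')\subset N'\Delta'\subset N\Delta,
\]
so $\delta'/\delta$ is constant. In case (ii), $\delta'$ also divides $\delta$, so the quotient is a multiple of a monomial. Both determinants equal one at $z=0$. Hence in either case $\delta'=\delta$ and $P'=P$.

In case (ii) we may assume $N'\leq N$ by symmetry, and \eqref{eq:newt} gives $N'\Delta'=N\Delta$. Since $0\in\Delta$, in either case $(N'-1)\Delta'\subset(N-1)\Delta$. So the entries of $F'$ lie in $\cP_{N-1}$.

\emph{Step 2: the numerators.} Let $p$ be an irreducible factor of $\delta$. Modulo $p$, both $A$ and $A'$ are singular, so $F$ and $F'$ have rank at most one. The matrix $P=F\Omega F^*=F'\Omega'F'^*$ is non-zero modulo $p$. Therefore $F$, $F'$ and $P$ have the same column space modulo $p$. By Lemma \ref{lem:columns}, $F'=FW$ for a constant $N\times N'$ matrix $W$. It is real, because $F$ and $F'$ have real coefficients and the columns of $F$ are independent.

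\emph{Step 3: the noise.} Now $F(\Omega-W\Omega'W^\top)F^*=0$, so $\Omega=W\Omega'W^\top$ by Lemma \ref{lem:noise}. Hence $W$ has rank $N$. This forces $N'=N$, and then $\Delta'\subset\Delta$ in both cases.

\emph{Step 4: the dynamics.} Identify $L'$ with $L$. We have
\[
F(WA'-A)=F'A'-FA=0.
\]
By Lemma \ref{lem:kernel}, each non-zero column of $WA'-A$ equals $By$ with $\Delta+\Newt(y)\subset\Delta$, so $y$ is constant. Thus $WA'=AU$ for a constant $U$ with $CU=C$. Finally $U=A_0^{-1}WA_0'$ is real and invertible. \qed

\subsection{Proof of Proposition \ref{prop:generic}}
We allow complex parameters, ignore stability, and show that each condition holds outside a proper algebraic set. Let $\Delta=\conv(\Lambda\cup\{0\})$.

\emph{Condition (R1).} We have $\det A_0=1$, and every other $A_\alpha$ has free diagonal entries. So generically all $A_\alpha$ are invertible and the lag polytope is $\Delta$.

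\emph{Condition (R2).} Let $q$ be the largest time lag in $\Lambda$. Consider the polynomials
\[
g(z)=\delta(z,\mathbf1),\qquad \tilde g(z)=z^{(N-1)q}\tr P(z,\mathbf1).
\]
Suppose $g$ has degree $Nq$, simple roots, and no root in common with $\tilde g$. Since $\delta$ has degree at most $Nq$ in $z$, each factor in Lemma \ref{lem:coprime} keeps its positive degree at $w=\mathbf1$. It therefore has a non-zero root there, and (R2) follows. The supposition is the non-vanishing of a leading coefficient and two resultants, so one example suffices.

Fix $\alpha\in\Lambda$ with time lag $q$. Give the coefficients $\phi_{v,v}(\alpha)$ distinct values $a_v\in(0,1)$. For each hidden $u$, put $\phi_{u,v}(\alpha)=1$ on the first link of one shortest path to $O$. Set all other coefficients to zero. Every $u$ then has a unique path $\pi_u$ to $O$, consisting of $u$ alone if $u\in O$, and
\[
g(z)=\prod_{v\in V}(1-a_vz^q),\qquad
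\tr\sd(z,\mathbf1)=\sum_{u\in V}\omega_u\prod_{v\in\pi_u}\frac1{(1-a_vz^q)(1-a_vz^{-q})}.
\]
The roots of $g$ are simple and lie outside the unit circle. The term for $u$ has a pole at each root of $1-a_uz^q$. So the residue of the sum at each root of $g$ is a non-zero linear form in $\omega$. For generic $\omega$, none of these residues vanishes, and then $g$ and $\tilde g$ have no common root.

\emph{Condition (R3).} The face $\{0\}$ is covered by $\det A_0=1$. Any other face $\Gamma$ contains a point of $\Lambda$. Fix a non-empty $K\subset L$, and consider the triples $(\zeta,[y],\theta)$ such that $y$ has support exactly $K$ and $B_\Gamma(\zeta)y=0$. Here $[y]$ is the line spanned by $y$. The pairs $(\zeta,[y])$ form a variety of dimension $n+|K|-1$.

For a fixed pair, each vertex $v$ that lies in $K$ or is a child of $K$ imposes a non-trivial affine equation on the coefficients of row $v$. Different rows involve different coefficients. The two paths from a vertex of $K$ given by Assumption \ref{as:paths} leave $K$ through two distinct children. So there are at least $|K|+2$ independent equations, and the triples form a set of dimension at most $\dim\Theta(\fG)+n-3$.

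By the theorem on fibre dimensions, for $\theta$ outside a proper algebraic set the fibre over $\theta$ is empty or has dimension at most $n-3$. The same is then true of its projection to the coordinate $\zeta$. There are finitely many $\Gamma$ and $K$, so (R3) holds generically.

\emph{Condition \eqref{eq:algebra}.} The matrices $A_0^{-1}A_\alpha$ lie in $\cI(G)$ and are polynomial in $\theta$. That finitely many given products of them span $\cI(G)$ is a Zariski open condition, so again one example suffices. Take $A_0=I$ and distinct $\alpha,\beta\in\Lambda$. Let $A_\alpha$ be diagonal with distinct entries, and let $A_\beta=\sum_{u\to v}e_ve_u^\top$. The generated algebra contains every $e_ve_v^\top$. It therefore contains $e_ve_u^\top$ for every link $u\to v$, and products along paths give all of $\cI(G)$. \qed

\subsection{Proof of Theorem \ref{thm:effects}}
Theorem \ref{thm:rigid} provides $U$ and $W$, and \eqref{eq:equiv} gives
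\[
A_0^{-1}A_\alpha=U\,A_0'^{-1}A'_\alpha\,U^{-1}.
\]
If $\theta'\in\Theta(\fG)$, we put $\fG'=\fG$. The algebra generated by $\theta'$ then lies in $\cI(G)$ and is conjugate to it, so it equals $\cI(G)$. Thus in both cases $\cI(G)=U\cI(G')U^{-1}$.

The invariant subspaces of $\cI(G)$ are exactly the coordinate subspaces $\R^K$ with $K$ closed under taking descendants. So $U\R^{K'}=\R^K$ defines an order isomorphism between the closed sets of $G'$ and those of $G$. Since $CU=C$, corresponding sets satisfy $K\cap O=K'\cap O$.

Choose a maximal chain of closed sets of $G'$ and the corresponding maximal chain for $G$. The successive differences are the strongly connected components of the two graphs. In these two ordered partitions, corresponding blocks have the same size and contain the same observed vertices. The matrices $U$, $A_0$ and $A_0'$ are block upper triangular, and so is $W=A_0UA_0'^{-1}$. But $W=\Omega W^{-\top}\Omega'^{-1}$ is also block lower triangular. Hence $W$ is block diagonal.

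By Assumption \ref{as:cycles}, the diagonal blocks of $A_0$ and $A_0'$ are identity matrices. So $W$ and $U$ have the same diagonal blocks. For $v\in O$, row $v$ of $U$ is $e_v^\top$, whose non-zero entry lies in a diagonal block. Thus $CW=C$. As in the proof of Corollary \ref{cor:lagged}, this implies $WC^\top=C^\top$, and therefore
\[
\Psi'=CU^{-1}A^{-1}WC^\top=\Psi.
\]

If there are no contemporaneous links from observed to hidden fields, then $A_0$ and $A_0'$ preserve $\R^O$, and so does $U=A_0^{-1}WA_0'$. With $CU=C$ this gives $UC^\top=C^\top$. Hence $A'_{O,O}=CWA'C^\top=CAUC^\top=A_{O,O}$. \qed

\subsection{Correlated noise and finite networks}\label{app:variants}

\begin{proof}[Proof of Remark \ref{rem:noise}]
The proof of Proposition \ref{prop:generic} applies with a larger power of $z$ in $\tilde g$, since its examples with constant diagonal $\Omega$ remain available.

Steps 1 and 2 of the proof of Theorem \ref{thm:rigid} do not use that $\Omega$ is constant. As $\Delta'=\Delta$, they give $N'=N$ and apply in both directions. So $F'=FW$ with $W$ invertible. Step 4 then gives $AW=WA'$ and $CW=C$.

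The subspace $\R^O$ is invariant under all $A'_\alpha$. So $W\R^O$ is invariant under $\cI(G)$ and is a coordinate subspace. Since $CW=C$, it must be $\R^O$, and $WC^\top=C^\top$. Hence $\Psi'=\Psi$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:network}]
Projecting on a unit eigenvector of $M$ with eigenvalue $\lambda$ gives an SVAR process with observed spectral density $\sd(z,\lambda)$. The matrix $P\delta'\bar\delta'-P'\delta\bar\delta$ is a polynomial of degree less than $4rN_{\max}$ in $w$. It vanishes at every eigenvalue, so it vanishes identically, and $\sd'=\sd$ as rational functions.

The form of the involution and of the stability condition matters in three places. In Lemma \ref{lem:coprime}, choose $w\neq0$ close to an eigenvalue, where both models are still stable. In Lemma \ref{lem:noise}, replace $-\Delta$ and $-\alpha$ by the reflections of $\Delta$ and $\alpha$ in the time coordinate. In Proposition \ref{prop:generic} nothing changes, because the two involutions agree at $w=1$.
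\end{proof}

\section{Asymptotic theory}

\begin{proof}[Proof of Theorem \ref{thm:est}]
\emph{Step 1: finitely many lags suffice.} For two models in $\Theta_N$, we have $\sd-\sd'=D/\rho$. Here $\rho=\delta\bar\delta\delta'\bar\delta'$ is positive on the unit torus, and $D$ has real coefficients and exponents in $2N(\Delta-\Delta)$. If $\gamma=\gamma'$, the Fourier coefficients of $D/\rho$ vanish on this set. Hence $\int\tr(D^*D)/\rho=0$ over the unit torus, and $D=0$. By Corollary \ref{cor:lagged}, the fibre of $\gamma$ through $\theta_0$ is therefore its rotation orbit.

\emph{Step 2: the kernel of $J$.} Let a dot denote the derivative at $\theta_0$ in a direction with $\dot\gamma=0$. The argument of Step 1 with $\rho=(\delta\bar\delta)^2$ gives $\dot\sd=0$, that is,
\[
\delta\bar\delta\,\dot P=(\dot\delta\bar\delta+\delta\dot{\bar\delta})P.
\]
By (R2) and Lemma \ref{lem:coprime}, $\delta$ divides $\dot\delta$. The quotient is constant by \eqref{eq:newt}, and it vanishes at $z=0$. So $\dot\delta=0$ and $\dot P=0$.

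By Jacobi's identity, the $2\times2$ minors of $\adj A$ are $\delta$ times polynomials in the entries of $A$. For columns $f$ of $F$ and $\sigma$ of $P$, it follows that $f\wedge\sigma=\delta\kappa$, with $\kappa$ polynomial in $\theta$ and $\zeta^{\pm1}$. Differentiating gives $\dot f\wedge\sigma=\delta\dot\kappa$. Modulo each factor $p$ of $\delta$ some $\sigma$ is non-zero, so $\dot f$ lies in the column space of $F$ modulo $p$.

Lemma \ref{lem:columns} now gives $\dot F=FZ$ for a constant real $Z$, and Lemma \ref{lem:noise} gives
\begin{equation}\label{eq:tangent}
Z\Omega+\dot\Omega+\Omega Z^\top=0.
\end{equation}
Differentiating $FA=\delta C$ yields $F(ZA+\dot A)=0$. By Lemma \ref{lem:kernel}, $ZA+\dot A=AZ_1$ for a constant $Z_1$ with $CZ_1=0$. The constant terms give $Z_1=Z$. Then \eqref{eq:tangent} shows that $\dot\Omega=0$, that $Z_{L,O}=0$, and that $Z_{L,L}$ is skew-symmetric. Since $\dot A=AZ-ZA$, the direction is tangent to the rotation orbit.

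\emph{Step 3: constant rank.} At every parameter, the kernel of $\nabla\gamma$ contains the tangent space of the orbit. The rank of $\nabla\gamma$ and the dimension of the orbit are both lower semicontinuous. By Step 2, their sum at $\theta_0$ takes its largest possible value $\dim\Theta_N$. So both are constant near $\theta_0$, and there the kernel equals the tangent space of the orbit.

By the constant rank theorem, $\gamma$ maps a small neighbourhood $\mathcal U\subset\mathcal K$ of $\theta_0$ onto a submanifold $\mathcal M$, with connected fibres. The invariant function $\tau$ is constant on these fibres, so $\tau=\psi\circ\gamma$ on $\mathcal U$ for a smooth $\psi$.

\emph{Step 4: the limit law.} The recorded sites form a stationary Gaussian time series with a smooth positive definite spectral density $S$. A non-zero linear combination of the entries of $\hat\gamma$ has asymptotic variance $2\int\tr[(HS)^2]$ for a non-zero Hermitian trigonometric polynomial $H$. So $\Upsilon$ is positive definite.

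Compactness of $\mathcal K$ and Step 1 imply that $\hat\theta$ approaches the orbit of $\theta_0$ in probability. With probability tending to one, a rotation of $\hat\theta$ lies in $\mathcal U$, and then $\gamma(\hat\theta)$ is a point of $\mathcal M$ nearest to $\hat\gamma$ in the metric $\hat\Upsilon^{-1}$. The tangent space of $\mathcal M$ at $\gamma(\theta_0)$ is the range of $J$. Writing $\Pi=J(J^\top\Upsilon^{-1}J)^+J^\top$, we obtain
\[
\gamma(\hat\theta)-\gamma(\theta_0)=\Pi\Upsilon^{-1}\big(\hat\gamma-\gamma(\theta_0)\big)+o_p(T^{-1/2}).
\]
The delta method and $\nabla\tau=\nabla\psi\,J$ give the stated limit. The rows of $\nabla\tau$ lie in the row space of $J$, on which $(J^\top\Upsilon^{-1}J)^+$ is positive definite. This gives the claim on non-singularity.

Any competing estimator $\tilde\psi(\hat\gamma)$ satisfies $\tilde\psi\circ\gamma=\tau$ near $\theta_0$, hence $\nabla\tilde\psi\,J=\nabla\tau$. Since $\Upsilon\succeq\Pi$,
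\[
\nabla\tilde\psi\,\Upsilon\,\nabla\tilde\psi^\top\succeq\nabla\tau\,(J^\top\Upsilon^{-1}J)^+\,\nabla\tau^\top.\qedhere
\]
\end{proof}

\end{document}
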